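# Online Sampling from Smoothly Parameterized Posteriors: The Lazy Linearization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of drawing a fresh posterior sample after each of $T$ observations, where earlier samples may determine what is observed next. For smooth log-concave models with concentrating posteriors, we give a sampler whose entire output sequence is within total variation $\epsilon$ of exact sampling. Its cost in every round is polylogarithmic in $T/\epsilon$. The sampler linearizes each log-likelihood once, at a *lazily* updated posterior sample, and corrects for the remainders by subsampling. The best earlier bound scaled as $\epsilon^{-6}$ and required equally fast learning in all directions, which excludes Thompson sampling. For arbitrary data with bounded influence, we show that the optimal cost per round is $\min(1/\epsilon,T^{1/3})$, up to logarithms and model constants.

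## 1 Introduction

This paper concerns online posterior sampling: observations arrive one at a time, and a new draw from the posterior is wanted after each. The main example is Thompson sampling (Thompson, 1933), where every draw selects the next action and hence the next observation.

With a conjugate prior, all rounds cost the same. Without one, a single evaluation of the posterior density touches all past data. Russo et al. (2018) call a method *incremental* if its cost per round does not grow, and the incremental methods they describe for non-conjugate models replace the posterior by a surrogate. This can be harmful, since even a small constant inference error may cause linear regret (Phan et al., 2019). We ask whether the true posterior can be sampled at a cost per round that grows only polylogarithmically.

The closest result is due to Lee, Mangoubi and Vishnoi (2019), who formulated the problem for smooth convex negative log-likelihoods. They reach error $\epsilon$ in each round with $\epsilon^{-6}\,\mathrm{polylog}(T)$ gradient evaluations. They assume that the posterior has radius $O(1/\sqrt t)$ in every direction, and that its mode moves by $O(1/\sqrt t)$ between times $t$ and $2t$. A good bandit algorithm violates the first assumption by design, because it learns little about poor actions.

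Other methods cover other parts of the problem. Mazumdar et al. (2020) obtain approximate samples at a horizon-independent cost when each arm has its own parameter. Xu et al. (2022) allow shared parameters but use gradients over the whole history. Exact subsampling chains (Cornish et al., 2019) treat a fixed data set. Polynomial summaries of generalized linear models (Huggins et al., 2017) are incremental, but their size is not jointly polynomial in the dimension and $\log(1/\epsilon)$. Ohn (2026) studies prediction with approximate posteriors. To our knowledge, three questions have remained open: whether adaptively collected data can be handled, whether high accuracy is possible, and what the cost is when the drift assumption is removed.

We build on the Lazy PSRL algorithm of Abbasi-Yadkori and Szepesvári (2014). It measures the sensitivity of each observation by a matrix, and it keeps a posterior sample until the determinant of the sum of these matrices doubles. Their analysis bounds the accumulated error of the held samples by combining posterior concentration with a log-determinant. They take a posterior sampler for granted and use this bound to control regret. We use it to build the sampler. If each log-likelihood is linearized at the sample held when it arrives, the accumulated error determines how many past observations must be consulted for a new draw. Osband and Van Roy (2016) found a gap in another step of that analysis, which equates the laws of the held sample and the true parameter. We do not use that step.

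Our main result, Theorem 2, answers the first two questions affirmatively, with a cost bound that holds in every round. Theorems 3 and 4 answer the third with matching upper and lower bounds.

The correction step uses known tools: the proximal sampler (Lee, Shen and Tian, 2021; Chen et al., 2022), the paired rejection step of Gopi et al. (2022), and Poisson thinning with control variates, as in Cornish et al. (2019). Our subsampling weights are matrix versions of online leverage scores (Cohen et al., 2016). Theorem 3 also uses the recursive gradient estimator of Nguyen et al. (2017) and Fang et al. (2018).

## 2 Problem Setting

The prior $P_0$ is a known log-concave density with closed convex support $\mathcal S\subset\mathbb R^m$. In round $t=1,\dots,T$, the sampler outputs $\theta_t\in\mathcal S$. The environment then reveals a function $f_t$, typically the negative log-likelihood of a new observation. The environment may be randomized and may use $\theta_1,\dots,\theta_t$. The posterior in round $t$ is
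$$P_t(\theta)\propto P_0(\theta)\exp\Big(-\sum_{s<t}f_s(\theta)\Big).$$
Throughout, $T\ge2$ and $0<\epsilon<1$. We write $\|u\|_M^2=u^\top Mu$, and $\widetilde O$ hides logarithmic factors.

**Assumption A1** *(Smoothly Parameterized Likelihoods)* Each $f_t$ is convex and differentiable on $\mathcal S$. It is revealed together with a matrix $M_t\succeq0$ such that
$$\langle\nabla f_t(\theta)-\nabla f_t(\theta'),u\rangle\le\|\theta-\theta'\|_{M_t}\|u\|_{M_t}\qquad(\theta,\theta'\in\mathcal S,\ u\in\mathbb R^m).$$
Further, $M_t\preceq V$ for a known matrix $V\succ0$.

The displayed condition holds whenever $0\preceq\nabla^2f_t\preceq M_t$. Define
$$V_t=V+\sum_{s<t}M_s,\qquad w_t=\|V_t^{-1/2}M_tV_t^{-1/2}\|_2\le1,$$
and let $\Gamma\in[1,T]$ be a known upper bound on $\sum_{t\le T}w_t$. By Lemma 9, one can always take $\Gamma\le2m\log(1+T)$. Since $M_s\preceq w_sV_s$ and $V_s\preceq V_t$ for $s\le t$, Assumption A1 gives
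$$\|\nabla f_s(\theta)-\nabla f_s(\theta')\|_{V_t^{-1}}\le w_s\|\theta-\theta'\|_{V_s}\qquad(s\le t).\tag{1}$$

The *ideal sampler* draws $\theta_t\sim P_t$ with fresh randomness. The *transcript* consists of all outputs, all functions, and any hidden variables of the environment, such as a true parameter. We use two measures of quality.

- A sampler is **$\epsilon$-faithful** if the law of its transcript is within total variation (TV) distance $\epsilon$ of the ideal one.
- A sampler is **$\epsilon$-accurate** if $\mathbb E\,\mathrm{TV}(\mathrm{Law}(\theta_t\mid\text{past}),P_t)\le\epsilon$ for every $t$.

Accuracy is a per-round guarantee of the kind studied by Lee et al. (2019). Faithfulness carries any guarantee for exact posterior sampling over to the implementation. Coupling the two samplers round by round shows that an $\epsilon/T$-accurate sampler is $\epsilon$-faithful.

We charge one unit of *cost* for evaluating one $f_s$ or $\nabla f_s$ at one point. We also charge one unit for a *base draw*. This is a draw from the prior, possibly multiplied by a Gaussian density and restricted to an intersection of $O(m\log T)$ ellipsoids. A base draw touches no data. For a Gaussian prior it is a truncated Gaussian. In general it is an explicit log-concave sampling problem, to which standard polynomial-time methods apply (Lovász and Vempala, 2007). Errors in base draws add to the TV bounds.

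## 3 The Lazy Linearization Algorithm

Given points $z_s\in\mathcal S$, called *anchors*, define the convex remainders
$$D_s(\theta)=f_s(\theta)-\langle\nabla f_s(z_s),\theta\rangle .$$
For a convex set $K\subset\mathcal S$ and a vector $g$, let
$$\pi(\theta)\propto\mathbf 1\{\theta\in K\}\,P_0(\theta)\exp\Big(-\langle g,\theta\rangle-\sum_{s<t}D_s(\theta)\Big).\tag{2}$$
If $g=\sum_{s<t}\nabla f_s(z_s)$, then $\pi$ is $P_t$ conditioned on $K$.

The algorithm, given in Figure 1, maintains this sum. The anchor is a past output, replaced only when the determinant doubles. An observation keeps its anchor forever, so the algorithm never makes a pass over the data. Each new anchor adds one ellipsoid to $K$, and laziness keeps their number below $1+m\log_2T$.

> **Inputs:** $P_0$, $V$, $\Gamma$, a radius $r\ge1$, a tolerance $\eta$.
> Set $g\leftarrow0$ and $K\leftarrow\mathcal S$.
> **For** $t=1,\dots,T$:
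> 1. If $t=1$, draw $\theta_1\sim P_0$. Otherwise obtain $\theta_t$ from Correct, with $G=5r\Gamma$ and $\Delta=12r$.
> 2. If $t=1$ or $\det V_t>2\det V_{\rm last}$, set $z_t\leftarrow\theta_t$, $V_{\rm last}\leftarrow V_t$ and $K\leftarrow K\cap\{\theta:\|\theta-\theta_t\|_{V_t}\le3r\}$. Otherwise set $z_t\leftarrow z_{t-1}$.
> 3. Output $\theta_t$, receive $f_t$ and $M_t$, and set $g\leftarrow g+\nabla f_t(z_t)$.

*Figure 1: Lazy Linearization*

The subroutine Correct (Figure 2) samples from (2). It consults observation $s$ at a rate proportional to $p_s=w_s/\Gamma$. Here $c$ is a sufficiently large absolute constant.

> Set $L=\lceil c\log(TG\Delta/\eta)\rceil$, $h=1/(4G^2L)$, $k=L\lceil\Delta^2/h\rceil$ and $x\leftarrow\theta_{t-1}$.
> **Repeat** $k$ times:
> 1. Draw $y\sim\mathcal N(x,hV_t^{-1})$.
> 2. *(Trial)* Make independent base draws $x',x''$ from $\nu_y(\theta)\propto\mathbf 1\{\theta\in K\}P_0(\theta)\exp\big(-\langle g,\theta\rangle-\|\theta-y\|_{V_t}^2/(2h)\big)$. Draw a $\mathrm{Poisson}(2\sum_{s<t}p_s)$ number of independent indices $s<t$, with probabilities proportional to $p_s$. Each index independently casts a veto with probability $\frac12+\frac{D_s(x')-D_s(x'')}{2p_s}$, clipped to $[0,1]$.
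> 3. If there is a veto, repeat the trial with the same $y$. Otherwise set $x\leftarrow x'$.
>
> **Return** $x$. Return it early if more than $100k$ trials or $400k$ indices would be needed in total.

*Figure 2: The subroutine Correct*

Indices are drawn by binary search in the partial sums of the $p_s$. The remaining arithmetic is therefore $O(m^3)$ per round, plus $O(m^2+\log T)$ per unit of cost. All observations are kept in memory.

## 4 Results for Concentrating Posteriors

We first assume that the ideal draws stay near a common point, in the norm defined by the data collected so far.

**Assumption A2** *(Concentrating Posterior)* Under the ideal sampler there is a random vector $\theta_*$ such that
$$\mathbb P\big(\|\theta_t-\theta_*\|_{V_t}\le r\text{ for all }t\le T\big)\ge1-\delta .$$

The sampler knows $r$ but not $\theta_*$. The matrix $V_t$ may grow at different rates in different directions, or not grow at all.

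Suppose, for example, that the data come from the model with $\theta_*\sim P_0$. Suppose also that $\int\|\theta-\widehat\theta_t\|_{V_t}^2dP_t\le C$ almost surely for some estimates $\widehat\theta_t$, as in Abbasi-Yadkori and Szepesvári (2014). Given the past, both $\theta_t$ and $\theta_*$ have law $P_t$. Norms have exponential tails under log-concave laws (Borell, 1974), so A2 holds with $r=O(1+\sqrt C\log(T/\delta))$. Thus a correct model needs no separate condition on drift.

The guarantee for the subroutine is as follows. All proofs are in Appendix B.

**Proposition 1.** *Let $K\subset\mathcal S$ be convex, have nonempty interior, and contain $\theta_{t-1}$. Suppose that, in the norm $\|\cdot\|_{V_t}$, the set $K$ has diameter at most $\Delta$ and each $D_s$ is $p_sG$-Lipschitz on $K$, where $G\Delta\ge1$. Then Correct returns a point of $K$ whose law is within TV distance $\eta$ of (2). Its cost is $O(G^2\Delta^2\log^2(TG\Delta/\eta))$.*

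Write $B=r^2\Gamma$. We can now state the main theorem.

**Theorem 2.** *Let A1 hold, and let A2 hold with $\delta=\epsilon/2$. Then Lazy Linearization with $\eta=\epsilon/(2T)$ is $\epsilon$-faithful, and every round costs*
$$O\big(B^2\log^2(TB/\epsilon)\big).$$

In particular, the cost is $\widetilde O(r^4m^2)$ however the observations are chosen.

## 5 Drifting Posteriors

When the data do not come from the model, the posterior can stay concentrated while it travels many times its own radius. In this section we replace A2 by a bound on the distance travelled.

**Assumption A3** *(Bounded Travel)* There are known numbers $r\ge1$ and $\Lambda\ge\Gamma$, and points $\widehat\theta_t$ determined by the past, such that on every run
$$P_t\big(\|\theta-\widehat\theta_t\|_{V_t}>r\big)\le\frac\delta T,\qquad\lambda_t:=\|\widehat\theta_{t+1}-\widehat\theta_t\|_{V_{t+1}}\le r,\qquad\sum_{t<T}\lambda_t\le r\Lambda .$$

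The points $\widehat\theta_t$ need not be known. Section 6 shows that observations of bounded influence give $\Lambda=\sqrt{T\Gamma}$.

Old anchors can now become useless. The algorithm of Figure 3 therefore uses one anchor $z$ for all observations and moves it when the output strays too far.

> **Inputs:** those of Figure 1, and $\Lambda$, $R\ge8$, integers $q,n\ge1$.
> Set $g\leftarrow0$.
> **For** $t=1,\dots,T$:
> 1. If $t=1$, draw $\theta_1\sim P_0$ and set $z\leftarrow\theta_1$. Otherwise set $K=\mathcal S\cap\{\theta:\|\theta-\theta_{t-1}\|_{V_t}\le4r\}$ and obtain $\theta_t$ from Correct, with all $z_s=z$, $G=2Rr\Gamma$ and $\Delta=8r$.
> 2. If $\|\theta_t-z\|_{V_t}>Rr$, make a *move*. On every $q$th move, set $g\leftarrow\sum_{s<t}\nabla f_s(\theta_t)$. On other moves, draw $n$ independent indices with probabilities $w_s/W$, where $W=\sum_{s<t}w_s$, and add to $g$ the average of $\frac W{w_s}(\nabla f_s(\theta_t)-\nabla f_s(z))$ over them. In both cases, then set $z\leftarrow\theta_t$.
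> 3. Output $\theta_t$, receive $f_t$ and $M_t$, and set $g\leftarrow g+\nabla f_t(z)$.
>
> If more than $2\Gamma+3\Lambda/R$ moves are called for, repeat the last output from then on.

*Figure 3: Lazy Linearization with a moving anchor*

**Theorem 3.** *Let A1 hold, and let A3 hold with $\delta=\epsilon/12$. For suitable $\eta,R,q,n$, the algorithm of Figure 3 is $\epsilon$-accurate, and its average cost per round is*
$$\widetilde O\Big(B^2\Big(1+\min\Big\{\Lambda^{2/3},\ \frac{\Lambda}{\epsilon\sqrt T}\Big\}\Big)\Big).$$

The dependence on $\Lambda$, $\epsilon$ and $T$ is optimal up to logarithms, even in one dimension.

**Theorem 4.** *There is an absolute constant $c_1>0$ with the following property. Let $T$ be large enough and let $1+\log T\le\Lambda\le\sqrt T$. Then there is a family of fixed sequences $f_1,\dots,f_T$ on $\mathbb R$ satisfying A1 and A3, with $\Gamma=1+\log T$ and $r=O(\sqrt{\log(T/\delta)})$, such that every sampler that is $\epsilon$-accurate on the family makes, on some member, at least*
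$$c_1\min\Big\{\Lambda^{2/3},\ \frac{\Lambda}{\epsilon\sqrt T}\Big\}-1$$
*evaluations per round on average, in expectation.*

At $\Lambda=\sqrt T$, the optimal cost per round is thus $\widetilde\Theta(\min\{1/\epsilon,T^{1/3}\})$. Constant accuracy remains cheap without the drift assumption of Lee et al. (2019). High accuracy then requires a total of order $T^{4/3}$ evaluations.

## 6 Illustration

We now check the assumptions for models with curved likelihoods, and then for the setting of earlier work.

### 6.1 Generalized Linear Models and Thompson Sampling

**Proposition 5.** *Let A1 hold and let $\kappa\ge1$. Suppose that $\nabla^2f_t\succeq M_t/\kappa$ on $\mathcal S$ and that $\mathcal S$ has diameter at most $\sqrt\kappa$ in the norm $\|\cdot\|_V$. Put $\rho=\sqrt\kappa\,\big(\sqrt m+\sqrt{2\log(4T/\delta)}\big)$.*

*(i) Suppose that $\theta_*\sim P_0$, that each experiment is chosen from the past, and that $f_t$ is the negative log-likelihood of its outcome. Then A2 holds with $r=2\rho$.*

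*(ii) Suppose that the observations have bounded influence, meaning $\nabla f_t\nabla f_t^\top\preceq\gamma^2M_t$ on $\mathcal S$. Then A3 holds for arbitrary data, with $r=\max(\rho,2\kappa\gamma)$ and $\Lambda=\sqrt{T\Gamma}$.*

In the logistic model, $f_t(\theta)=\log(1+e^{\langle a_t,\theta\rangle})-y_t\langle a_t,\theta\rangle$, with $\|a_t\|\le1$ and $y_t\in\{0,1\}$. Take any log-concave prior supported in the Euclidean ball of radius $b$ about the origin.

**Corollary 6.** *In a logistic bandit with arbitrary action sets, Thompson sampling can be run at cost $\widetilde O(e^{2b}m^4)$ in every round, with Bayesian regret within $1$ of that of exact Thompson sampling.*

**Corollary 7.** *For logistic regression with adversarial covariates and labels, there is an $\epsilon$-accurate sampler whose average cost per round is $\mathrm{poly}(m,e^b,\log(T/\epsilon))\cdot\min\{1/\epsilon,T^{1/3}\}$.*

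Theorem 4 concerns general functions given by an oracle. We do not claim that Corollary 7 is optimal for the logistic model itself, or that our dependence on $m$ and $\kappa$ is optimal.

Proposition 5 also covers controlled systems $x_{t+1}=\Theta_*^\top\varphi(x_t,a_t)+\xi_{t+1}$ with bounded features, a compactly supported log-concave prior, and non-Gaussian noise. If the noise density is $e^{-U}$ with $I/\kappa\preceq\nabla^2U\preceq I$, one takes $M_t=I\otimes\varphi(x_t,a_t)\varphi(x_t,a_t)^\top$.

### 6.2 Isotropically Concentrating Posteriors

Lee et al. (2019) consider a fixed sequence of convex functions with $\beta$-Lipschitz gradients. With $x_t$ the mode of $P_{t+1}$, they assume
$$P_{t+1}\Big(\|\theta-x_t\|\ge\frac u{\sqrt{t+t_0}}\Big)\le Ae^{-u/\sigma},\qquad\|x_t-x_{t'}\|\le\frac D{\sqrt{t+t_0}}\quad\text{for }t\le t'\le\max(2t,1).$$

**Corollary 8.** *Under these conditions with $t_0\ge1$, Lazy Linearization is $\epsilon$-faithful at cost $\widetilde O(1+\beta^2(\sigma+D)^4)$ in every round.*

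Their bound has an additional factor $m\epsilon^{-6}$ and gives per-round accuracy. They use gradients only, including for the prior, whereas we treat the prior as known. If only gradients of the $f_t$ are available, our cost grows by a factor $\widetilde O(m)$ and remains polylogarithmic in $1/\epsilon$. See the remark after the proof of Proposition 1.

## A Some Useful Lemmas

The first lemma collects the determinant inequalities used by Abbasi-Yadkori and Szepesvári (2014).

**Lemma 9.** *Under A1, $\sum_{t\le T}w_t\le2m\log(1+T)$. For $s\le t$, we have $V_t\preceq(\det V_t/\det V_s)\,V_s$.*

*Proof.* Since $w_t\le1$, we have $w_t\le2\log(1+w_t)\le2\log(\det V_{t+1}/\det V_t)$. Sum over $t$ and use $V_{T+1}\preceq(1+T)V$. For the second claim, all eigenvalues of $V_s^{-1/2}V_tV_s^{-1/2}$ are at least one, so the largest is at most their product. ∎

**Lemma 10.** *Let $X$ have density $\mu=e^{-U}$ on $\mathbb R^m$, where $U-\|\cdot\|^2/(2h)$ is convex and lower semicontinuous, possibly taking the value $+\infty$.*

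*(a) For every $\ell$-Lipschitz $u$ and real $\lambda$, $\mathbb Ee^{\lambda(u(X)-\mathbb Eu(X))}\le e^{\lambda^2\ell^2h/2}$.*

*(b) For every law $\mu'$, the Wasserstein distance satisfies $W_1(\mu',\mu)^2\le2h\,\mathrm{KL}(\mu'\|\mu)$.*

*(c) If $x_*$ is the mode, then $\mathbb E\|X-x_*\|^2\le mh$ and $\mathbb P\big(\|X-x_*\|>\sqrt h(\sqrt m+\sqrt{2v})\big)\le e^{-v}$ for $v>0$.*

*Proof.* Parts (a) and (b) are classical (Bobkov and Götze, 1999; Bobkov and Ledoux, 2000). For (c), the convex function $U(x)-\|x-x_*\|^2/(2h)$ is minimized at $x_*$, so it is nondecreasing along rays from $x_*$. In polar coordinates, this shows that $\|X-x_*\|$ is stochastically smaller than the norm of an $\mathcal N(0,hI)$ vector. Both bounds hold for that norm. ∎

The last lemma extends an inequality of Pinelis (1994) to allow contractions between steps.

**Lemma 11.** *Let $X_0=0$ and $X_i=A_iX_{i-1}+\xi_i$, where $\|A_i\|_2\le1$, $\|\xi_i\|\le b$, and $\xi_i$ has mean zero given the past and $A_i$. Then*
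$$\mathbb P\Big(\max_{i\le N}\|X_i\|\ge u\Big)\le2e^{-u^2/(2Nb^2)}.$$

*Proof.* Condition on the past and $A_i$, and put $x=A_iX_{i-1}$. Then $\|X_i\|^2\le\|x\|^2+b^2+2\langle x,\xi_i\rangle$. The right side lies in $[(\|x\|-b)^2,(\|x\|+b)^2]$, and its mean is the midpoint of this interval. The function $v\mapsto\cosh(\lambda\sqrt v)$ is convex and increasing, so
$$\mathbb E\cosh(\lambda\|X_i\|)\le\cosh(\lambda\|x\|)\cosh(\lambda b)\le\cosh(\lambda\|X_{i-1}\|)\,e^{\lambda^2b^2/2}.$$
Apply the maximal inequality for nonnegative supermartingales, with $\lambda=u/(Nb^2)$. ∎

## B Proofs

**Proof of Proposition 1.** Choose coordinates in which $V_t=I$. Let $D=\sum_{s<t}D_s$, which is $G$-Lipschitz on $K$, and let $\pi_y\propto e^{-D}\nu_y$. Both $\nu_y$ and $\pi_y$ satisfy the hypothesis of Lemma 10.

Let $Q$ be the kernel that draws $y\sim\mathcal N(x,hI)$ and then a point from $\pi_y$. It is a Gibbs sampler for $\pi(x)\mathcal N(y;x,hI)$, so it preserves $\pi$. We show that $Q$ mixes in $k$ steps and that Correct nearly simulates it.

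*Mixing.* The function $\log(\pi_y/\pi_{y'})$ equals $\langle y-y',\cdot\rangle/h$ plus a constant. Let $\bar x_y$ be the mean of $\pi_y$. Applying Lemma 10(b) in both directions and averaging,
$$W_1(\pi_y,\pi_{y'})^2\le\langle y-y',\bar x_y-\bar x_{y'}\rangle\le\|y-y'\|\,W_1(\pi_y,\pi_{y'}).$$
Hence $W_1(\pi_y,\pi_{y'})\le\|y-y'\|$.

Let $\Psi_j(u)$ be the probability that two mirror-coupled Brownian motions, started at distance $u$, have not met by time $jh$. Then $\Psi_0(u)=\mathbf 1\{u>0\}$, and $\Psi_j(u)=\mathbb P\big(|\mathcal N(0,1)|\le u/(2\sqrt{jh})\big)$ for $j\ge1$. Each $\Psi_j$ is concave and nondecreasing on $[0,\infty)$. We claim that
$$\mathrm{TV}\big(Q^j(x,\cdot),Q^j(\tilde x,\cdot)\big)\le\Psi_j(\|x-\tilde x\|).$$
This is clear for $j=0$. For the induction step, generate $y,\tilde y$ by running the mirror coupling from $x,\tilde x$ for time $h$. Then couple $\pi_y$ and $\pi_{\tilde y}$ optimally for $W_1$. By the induction hypothesis and Jensen's inequality, the TV distance is at most $\mathbb E\Psi_{j-1}(\|y-\tilde y\|)$. By the Markov property this equals $\Psi_j(\|x-\tilde x\|)$.

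For $j=\lceil\Delta^2/h\rceil$ we have $\Psi_j(\Delta)\le1/2$. So $Q^j$ halves TV distances between laws on $K$, and $\mathrm{TV}(Q^k(x,\cdot),\pi)\le2^{-L}$.

*One step.* Given $x',x''$, the number of vetoes is Poisson with mean $\sum_s\phi_s$, where $\phi_s$ is $p_s+D_s(x')-D_s(x'')$ clipped to $[0,2p_s]$. A trial therefore succeeds with probability $\Xi=e^{-\sum_s\phi_s}\ge e^{-2}$. Outside the event $E$ that some $\phi_s$ is clipped, $\Xi$ equals
$$\Xi_0=\exp\Big(-\sum_sp_s-D(x')+D(x'')\Big).$$
Lemma 10(a), applied to the two independent draws, gives
$$\mathbb P(E)\le2Te^{-1/(4G^2h)}=2Te^{-L},\qquad\mathbb E\,\Xi_0^2\le e^{4G^2h}\le e.$$
By Cauchy–Schwarz, $\mathbb E|\Xi-\Xi_0|\le\mathbb P(E)+\sqrt{e\,\mathbb P(E)}\le3\sqrt{\mathbb P(E)}$.

The accepted pair has law proportional to $\Xi\cdot(\nu_y\otimes\nu_y)$. With $\Xi_0$ in place of $\Xi$, its first marginal would be exactly $\pi_y$. The TV distance between these two laws is at most $\mathbb E|\Xi-\Xi_0|/\mathbb E\Xi\le32\sqrt Te^{-L/2}$.

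*Early return.* Each trial succeeds with conditional probability at least $e^{-2}$ and uses a Poisson number of indices with mean at most $2$. By Chernoff's bound, the probability that $100k$ trials yield fewer than $k$ successes, or use more than $400k$ indices, is at most $2e^{-k}$.

The total error is at most $2^{-L}+32k\sqrt Te^{-L/2}+2e^{-k}$. Since $L\le k\le5G^2\Delta^2L^2$, this is at most $\eta$ when $c$ is large. Each trial uses two base draws and each index uses three evaluations, so the cost is $O(k)$. ∎

*Remark.* With gradients only, divide $h$ by $6m$ and replace $D_s(x')-D_s(x'')$ by its unbiased estimate $\langle\nabla D_s(\zeta),x'-x''\rangle$. Here $\zeta$ is uniform on the segment $[x',x'']$ and is drawn afresh for each index. No clipping occurs when $\|x'-x''\|\le1/G$, which by Lemma 10(c) fails with probability at most $2e^{-L}$. The same proof applies after adding $c\log m$ to $L$.

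**Proof of Theorem 2.** Let $K_t$ be the set $K$ at the start of round $t$. Each new ellipsoid is centered at a point of the current set. By induction, $K_t$ is convex, has nonempty interior, and contains $\theta_{t-1}$.

*Bounding the cost.* Fix $s<t$ and $\theta\in K_t$, and let $\tau\le s$ be the round in which the anchor $z_s$ was chosen. Then $\det V_s\le2\det V_\tau$, so Lemma 9 gives
$$\|\theta-z_s\|_{V_s}\le\sqrt2\,\|\theta-\theta_\tau\|_{V_\tau}\le3\sqrt2\,r .$$
By (1), $\|\nabla D_s(\theta)\|_{V_t^{-1}}\le5rw_s=p_sG$. Taking $s=t-1$ and using $V_t\preceq2V_{t-1}$, we also get $\|\theta-z_{t-1}\|_{V_t}\le6r$. So $K_t$ has diameter at most $12r$. Proposition 1 therefore applies on every run, with $G\Delta=60B$, and gives the stated cost.

*Bounding the error.* The set $K_t$ is a function of the past transcript. Consider the *restricted sampler*, which draws $\theta_t$ exactly from $P_t$ conditioned on $K_t$. By Proposition 1, its transcript can be coupled with ours so that they differ with probability at most $T\eta=\epsilon/2$.

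Next, couple the restricted sampler with the ideal one by copying the ideal draw whenever it lies in $K_t$. On the event of A2, the ideal draws satisfy, for all $\tau<t$,
$$\|\theta_t-\theta_\tau\|_{V_\tau}\le\|\theta_t-\theta_*\|_{V_t}+\|\theta_\tau-\theta_*\|_{V_\tau}\le2r .$$
On this event every ideal draw lies in $K_t$, and the two transcripts agree. They therefore differ with probability at most $\delta=\epsilon/2$. ∎

**Proof of Theorem 3.** Let $\eta=\delta/T$, and choose the other parameters as follows.

- If $\epsilon\sqrt T\le\Lambda^{1/3}$, take $R=8\Lambda^{1/3}$ and $q=n=1$.
- Otherwise take $R=8$, $q=\lceil\epsilon\sqrt T\rceil$ and $n=\lceil2^{19}qB^2\epsilon^{-2}\log(2T/\delta)\rceil$.

After round $t-1$ we have $\|\theta_{t-1}-z\|_{V_{t-1}}\le Rr$. Thus in round $t$, every $\theta\in K$ satisfies
$$\|\theta-z\|_{V_t}\le(\sqrt2R+4)r\le2Rr.\tag{3}$$
By (1), each $D_s$ is $p_sG$-Lipschitz on $K$. Proposition 1 applies, and each call to Correct costs $\widetilde O(R^2B^2)$. Its target is proportional to $\mathbf 1_K(\theta)\exp(-\langle d_t,\theta\rangle)P_t(\theta)$, where $d_t=g-\sum_{s<t}\nabla f_s(z)$ is the gradient error at the start of round $t$.

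*Bounding the gradient error.* We claim that, with probability at least $1-\delta$,
$$\|d_t\|_{V_t^{-1}}\le\epsilon/(16r)\quad\text{for all }t.\tag{4}$$
In the first case $d_t=0$. In the second case the error changes only during moves, and it is reset to zero on every $q$th move. By (1) and (3), each sampled term in a move has $V_t^{-1}$-norm at most $G=16r\Gamma$. Its mean is the true change in the gradient sum.

Between resets, the error therefore receives at most $qn$ centered increments, each of norm at most $2G/n$. Represent it after multiplication by the current $V_t^{-1/2}$. Passing from round $t$ to a later round $t'$ applies the contraction $V_{t'}^{-1/2}V_t^{1/2}$. Lemma 11 bounds the probability that (4) fails between two given resets by $2\exp(-n\epsilon^2/(2^{19}qB^2))\le\delta/T$. A union bound proves the claim.

*Counting the moves.* Call $\theta_t$ *typical* if $\|\theta_t-\widehat\theta_t\|_{V_t}\le r$. Suppose all outputs so far are typical, and let $\tau<\tau'$ be consecutive rounds in which $z$ is set. At most $2\Gamma$ such pairs have $\sum_{\tau\le t<\tau'}w_t>1/2$. For every other pair, the inequality $V_{t+1}\preceq(1+w_t)V_t$ gives $V_{\tau'}\preceq2V_\tau$. Hence
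$$Rr<\|\theta_{\tau'}-\theta_\tau\|_{V_{\tau'}}\le r+\sqrt2\,r+\sqrt2\sum_{\tau\le t<\tau'}\lambda_t .$$
Since $R\ge8$, the last sum is at least $Rr/3$. By A3 there are at most $3\Lambda/R$ such pairs. So the limit on moves is not exceeded while the outputs are typical.

*Bounding the error.* The first output is exact. For $t>1$, suppose that the earlier outputs are typical and that the bound in (4) holds at time $t$. Then $\|\theta_{t-1}-\widehat\theta_t\|_{V_t}\le(\sqrt2+1)r$. So $K$ contains every typical point of $\mathcal S$, and $P_t(K)\ge1-\delta/T$. Moreover, $\langle d_t,\cdot\rangle$ varies by at most $\epsilon/2$ on $K$.

The target of Correct therefore has density at most $2$ relative to $P_t$, and it is within TV distance $\epsilon/2+\delta/T$ of $P_t$. It follows that $\theta_t$ is atypical with conditional probability at most $3\delta/T$, and that its conditional law is within $\epsilon/2+2\delta$ of $P_t$. Our supposition thus holds in all rounds with probability at least $1-4\delta$. The expected TV error in each round is at most $\epsilon/2+6\delta=\epsilon$.

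*Bounding the cost.* In the first case each move costs at most $T$. The average cost per round is $\widetilde O(R^2B^2)+2\Gamma+3\Lambda/R=\widetilde O(B^2\Lambda^{2/3})$. In the second case there are at most $3\Lambda$ moves, with total cost at most $3\Lambda(2n+T/q)=\widetilde O(B^2\Lambda\sqrt T/\epsilon)$. The calls to Correct add $\widetilde O(B^2)$ per round. ∎

**Proof of Theorem 4.** We hide independent majority problems in disjoint intervals and then move the posterior across them.

*The family.* Fix a $C^2$ function $\psi$ supported on $[-1,1]$, with $|\psi''|\le1/2$ and $\psi(u)=au$ on $[-\frac12,\frac12]$, for some constant $a\in(0,1/8]$. For a large absolute constant $C$, put
$$n=\lfloor T/2\rfloor,\quad N=n+1,\quad v=\frac\Lambda{\sqrt N},\quad h=C\max\Big\{\epsilon,\frac{\Lambda^{1/3}}{\sqrt N}\Big\},\quad J=\Big\lfloor\frac v{4h}\Big\rfloor .$$
It suffices to show that $Jn/100$ evaluations are needed. We may assume $J\ge1$, which implies $h\le1$. Let $b_j=(2j-1)h$. For signs $\sigma_{s,j}\in\{\pm1\}$, define
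$$f_s(\theta)=\frac{\theta^2}2+\sum_{j=1}^J\sigma_{s,j}\,h^2\psi\Big(\frac{\theta-b_j}h\Big)\quad(s\le n),\qquad f_s(\theta)=-v\theta\quad(s>n).$$
Take $P_0=\mathcal N(0,1)$ and $M_s=V=2$.

The bumps have disjoint interiors, so $\frac12\le f_s''\le\frac32$ for $s\le n$. Thus A1 holds, with $V_t=2t$ and $w_t=1/t$. The potential $-\log P_t$ has second derivative at least $V_t/8$. For $t>n$, its second derivative lies in $[N/2,3N/2]$.

Let $\widehat\theta_t$ be the mode. It equals zero for $t\le n+1$. Afterwards it moves by at most $2v/N$ per round, so $\lambda_t\le4\Lambda/N$. By Lemma 10(c), A3 holds with $r=\sqrt8\,\big(1+\sqrt{2\log(T/\delta)}\big)\ge4$.

*Accurate samples reveal majorities.* Let the signs be independent and uniform. Fix $j$, and put $Z_j=\sum_{s\le n}\sigma_{s,j}$ and $u_i=iv/N$. Let $I$ be the set of $i\in\{0,\dots,n-1\}$ with $|u_i-b_j|\le h/4$. The bumps lie in $[0,v/2]$, so $|I|\ge hN/(4v)$ and hence $|I|h^2\ge C^3/4$.

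For $i\in I$, let $Y_i\sim P_{n+1+i}$ and $x=Y_i-u_i$. Given the signs, the density of $x$ on $[-h/4,h/4]$ is proportional to $\exp(-Nx^2/2-ahZ_jx)$. In particular, its mode lies in $[-h/8,h/8]$. By Lemma 10(c) and Markov's inequality,
$$\mathbb P(|x|>h/4)\le128/(Nh^2)\le1/4.$$
The upper bound on the curvature shows that the density is everywhere at most $\sqrt N/2$. So $\mathbb P(|x|<1/(4\sqrt N))\le1/4$.

Let $X_i=-\mathrm{sign}(x)\mathbf 1\{|x|\le h/4\}$. Conditioning on $|x|$ gives
$$\mathbb EX_i=\mathbb E\big[\tanh(ahZ_j|x|)\,\mathbf 1\{|x|\le h/4\}\big].$$
For large $T$, the event $|Z_j|\ge\sqrt N/100$ has probability at least $0.98$. On this event,
$$\mathrm{sign}(Z_j)\,\mathbb EX_i\ge\tfrac12\tanh(ah/400)\ge c_0h$$
for an absolute constant $c_0>0$.

Given the signs, successive maximal couplings join the outputs of an $\epsilon$-accurate sampler to independent $Y_i$, with $\mathbb P(\theta_{n+1+i}\ne Y_i)\le\epsilon$. By Chebyshev's inequality, the average of the $X_i$ over $I$ deviates from its mean by $c_0h/2$ or more with probability at most $16/(c_0^2C^3)$. Computing this average from the outputs instead changes it by at most $2\epsilon$ in expectation. The change reaches $c_0h/2$ with probability at most $4/(c_0C)$. For large $C$, a function of the outputs therefore equals $\mathrm{sign}(Z_j)\in\{\pm1\}$ with probability at least $0.9$.

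*Majorities need many evaluations.* An evaluation depends on at most one sign, and we may suppose that it reveals that sign. Let $Q_j$ be the number of revealed signs among $\sigma_{1,j},\dots,\sigma_{n,j}$, and let $A_j$ be their sum. Each newly revealed sign is uniform given the past, so $\mathbb EA_j^2=\mathbb EQ_j$.

Given everything the sampler has seen, the unrevealed signs are independent and uniform. If $Q_j\le n/2$, their sum is symmetric and has atoms of mass at most $\sqrt{2/n}$. Any guess of $\mathrm{sign}(Z_j)$ is then correct with conditional probability at most $\frac12+(|A_j|+1)\sqrt{2/n}$. If $\mathbb EQ_j\le n/100$, the overall success probability would be at most
$$\tfrac12+\tfrac1{50}+\tfrac{\sqrt2}{10}+\sqrt{2/n}<0.9,$$
a contradiction. Summing over $j$ gives at least $Jn/100$ evaluations in expectation over the signs, and hence for some choice of signs. ∎

**Proof of Proposition 5.** Fix $\theta_0\in\mathcal S$, and let $P_t'=e^{-U_t}$ be the density proportional to $P_t(\theta)\exp(-\|\theta-\theta_0\|_V^2/(2\kappa))$. The diameter bound gives $P_t\le2P_t'$. The function $U_t$ is $1/\kappa$-strongly convex in the norm $\|\cdot\|_{V_t}$. Let $\widehat\theta_t$ be its minimizer. Lemma 10(c) gives
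$$P_t\big(\|\theta-\widehat\theta_t\|_{V_t}>\rho\big)\le\delta/(2T).$$

In case (i), both $\theta_t$ and $\theta_*$ have conditional law $P_t$ under the ideal sampler. A union bound and the triangle inequality give A2.

In case (ii), $U_{t+1}-U_t-f_t$ is constant and $\widehat\theta_t$ minimizes $U_t$. Therefore
$$\frac{\lambda_t^2}{2\kappa}\le U_{t+1}(\widehat\theta_t)-U_{t+1}(\widehat\theta_{t+1})\le f_t(\widehat\theta_t)-f_t(\widehat\theta_{t+1})\le\gamma\sqrt{w_t}\,\lambda_t .$$
Hence $\lambda_t\le r\sqrt{w_t}\le r$, and Cauchy–Schwarz gives $\sum_t\lambda_t\le r\sqrt{T\Gamma}$. ∎

**Proof of Corollaries 6 and 7.** For $|u|\le b$, the second derivative of $\log(1+e^u)$ lies in $[e^{-b}/4,1/4]$. Take $M_t=a_ta_t^\top/4$, $V=I/4$, $\kappa=e^b$ and $\gamma=2$. The $V$-diameter of $\mathcal S$ is at most $b\le\sqrt\kappa$, so Proposition 5 applies.

For Corollary 6, part (i) gives $B=\widetilde O(e^bm^2)$. Apply Theorem 2 with $\epsilon=1/T$. The regret, measured in mean rewards, is a function of the transcript with values in $[0,T]$. Its expectation therefore changes by at most $1$.

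Corollary 7 follows from part (ii) and Theorem 3. ∎

**Proof of Corollary 8.** Take $M_t=\beta I$ and $V=\beta t_0I$. Then $V_{t+1}=\beta(t+t_0)I$, and we may take $\Gamma=1+\log T$. Let $\theta_*=x_T$. Applying the drift condition along successive doublings of $t$ gives
$$\|x_t-\theta_*\|\le\frac{D(2+\log_2T)}{\sqrt{t+t_0}}.$$
By a union bound, A2 holds with $r=1+\sqrt\beta\,\big(\sigma\log(AT/\delta)+D(2+\log_2T)\big)$. The claim follows from Theorem 2. ∎
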